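# Minimax Scaling Laws for Pessimistic Reward Models in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how trustworthy a reward model learned from offline preferences can remain under optimization. The *over-optimization gap* is the largest amount by which the model overstates the advantage of an optimized policy over a policy covered by the data. Let $\rho=C\log|\mathcal R|/N$, where $\mathcal R$ is the reward class, $N$ is the number of comparisons, and $C$ bounds single-policy coverage. Up to absolute constants, the minimax gap is $\sqrt{\rho\log n}$ for best-of-$n$ sampling and $\kappa^{1/5}\rho^{2/5}$ under a KL budget $\kappa$, until it reaches $\rho^{1/3}$. It then stops growing: one frozen reward model attains $\rho^{1/3}$ simultaneously for all score-based optimizers, with no regularization or budget. For $k$ arbitrary algorithms, such as unregularized PPO, the minimax gap is $\sqrt{k\rho}$. All four rates are attained by a rounded mean-minus-variance ensemble with adversarially trained weights. In contrast, every method that outputs a member of $\mathcal R$, or an average of members, can have a constant gap for every $N$.

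## 1 Introduction

In reinforcement learning from human feedback (RLHF), a reward model is fitted to preference data and handed to a policy optimizer. Under strong optimization, the predicted reward keeps rising while the true reward stalls or falls (Gao et al., 2023). The usual remedy restrains the optimizer with a KL penalty.

Xu et al. (2025) proposed placing the pessimism in the reward model instead. Their method, PET, fine-tunes the model against a best-of-$n$ adversary. In their experiments, unregularized PPO on the fine-tuned model finds a good policy at KL divergence above 100. Their analysis, however, treats only the best-of-$n$ process used during training. It leaves open whether a learned reward can be trusted under other, much stronger optimizers.

**Challenges in storing pessimism in a reward model:** Offline RL offers two kinds of pessimism. The first takes the worst plausible value of each policy. It needs only single-policy coverage, but it is nonlinear in the policy, so it is not a reward model. The second takes the worst plausible reward of each response. This is a reward model, but it can be vacuous even on the training distribution, because each response may be condemned by a different plausible reward. This leads to our question:

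***How much optimization can a learned reward model withstand while it still gives full credit to every policy that the data cover?***

**Rounded ensembles with adversarial weights:** We subtract the variance of an ensemble from its mean, round the result, and train the ensemble weights against the optimizers. Rounding limits how many different response distributions a score-based optimizer can reach, however far they lie from the base policy. Our contributions are as follows.

1. We prove the upper bounds in Table 1 for every bounded finite reward class. No structural assumption on the class is needed, and the optimized policies need not be covered.
2. We prove matching lower bounds for all learners, with no logarithmic slack. Once the reward is optimally pessimistic, a fixed KL budget improves the exponent from $1/3$ to $2/5$. A budget above $\rho^{-1/3}$ improves nothing.
3. We show that these rates require leaving the reward class. Maximum likelihood, the PET objective, and mean ensembles all pay $\sqrt n$ where the optimum pays $\sqrt{\log n}$.

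| Optimizers | Minimax gap $\varphi(\rho)$ | Lower bound for outputs in $\mathrm{conv}(\mathcal R)$ |
|---|---|---|
| Spread $k$, e.g. $k$ arbitrary algorithms | $\min\{\sqrt{k\rho},1\}$ | |
| Sampling budget $n$ | $\min\{\sqrt{(1+\log n)\rho},\ \rho^{1/3}\}$ | $\min\{\sqrt{n/N},1\}$ |
| KL budget $\kappa\ge1$ | $\min\{\kappa^{1/5}\rho^{2/5},\ \rho^{1/3}\}$ | $\min\{\kappa/\log N,1\}$ |
| All score-based optimizers | $\rho^{1/3}$ | $1$ |

*Table 1: Rates up to absolute constants. The families are defined in Section 2.3.*

## 2 Preliminaries

### 2.1 Offline RLHF

The prompt space $\mathcal X$ and response space $\mathcal A$ are finite, and no bound depends on their sizes. The learner knows the prompt distribution $\mu$, a base policy $\pi_0$, and a reference policy $\pi_{\rm ref}$. We write
$$V_f(\pi)=\mathbb E_\pi[f]=\mathbb E_{x\sim\mu,\,a\sim\pi(\cdot|x)}f(x,a).$$

The true reward $r^*$ belongs to a known finite class $\mathcal R$ of $[0,1]$-valued functions, with $|\mathcal R|\ge2$. The dataset $\mathcal D$ contains $N$ independent triples $(x,a_1,a_2)\sim\mu_{\mathcal D}$. Each is labeled $a_1\succ a_2$ with probability $\sigma(r^*(x,a_1)-r^*(x,a_2))$, where $\sigma(y)=1/(1+e^{-y})$.

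### 2.2 Reward Modeling

Let $\mathcal L_{\mathcal D}(r)$ be the negative log-likelihood of the labels. Preferences identify a reward only up to a function of the prompt, so define
$$f^\circ(x,a)=f(x,a)-\mathbb E_{a'\sim\pi_{\rm ref}(\cdot|x)}f(x,a'),\qquad \|f\|^2=\mathbb E_{\mu_{\mathcal D}}\big(f(x,a_1)-f(x,a_2)\big)^2 .$$

**Definition 2.1.** The coverage coefficient of a policy $\pi$ is
$$\mathcal C(\pi)=\max_{r\in\mathcal R}\frac{\mathbb E_\pi[(r^\circ-r^{*\circ})^2]}{\|r-r^*\|^2},\qquad 0/0:=0 .$$

This is the preference version of the coefficient of Xie et al. (2021). If both responses in the data are drawn from $\pi_{\rm ref}$, then $\mathcal C(\pi)\le\frac12\max\pi/\pi_{\rm ref}$. The coefficient can also be small for policies at arbitrarily large KL divergence from the data.

### 2.3 Policy Optimization

A *family of optimizers* $\mathcal O$ assigns to each reward model $s:\mathcal X\times\mathcal A\to\mathbb R$ the nonempty set $\mathcal O(s)$ of policies that its members produce. We study four cases.

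**Arbitrary algorithms:** A family has *spread* at most $k$ if, for every $s$,
$$\mathbb E_{x\sim\mu}\sum_a\sup_{\pi\in\mathcal O(s)}\pi(a|x)\le k .$$
Any list of $k$ algorithms has spread at most $k$, where a randomized algorithm is identified with its average output policy. For example, unregularized PPO with a fixed architecture and fixed hyperparameters has spread $1$.

**Score-based optimizers:** The set $\mathcal O_\infty(s)$ contains all policies of the form
$$\pi(a|x)=\pi_0(a|x)\,g(x,s(x,a)).$$
The function $g\ge0$ is arbitrary and may depend on $s$ and even on $r^*$. This covers best-of-$n$ for every $n$, the optimum under a KL penalty to $\pi_0$ of any weight, and its greedy limit. We call $\pi$ *monotone* if $g$ is nondecreasing in the score.

**Sampling budget:** The set $\mathcal O^{\rm RS}_n(s)$ contains the monotone policies with $g\le n$. It includes best-of-$m$ for any prompt-dependent $m\le n$, with uniform tie-breaking. Indeed, a score occupying the quantile interval $(u,u']$ receives the weight $(u'^m-u^m)/(u'-u)$, which is nondecreasing in the score and at most $m$.

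**KL budget:** For $\kappa\ge1$, the set $\mathcal O^{\rm KL}_\kappa(s)$ contains the monotone policies with $\mathbb E_{x\sim\mu}\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_0(\cdot|x))\le\kappa$.

**Definition 2.2.** Given $\mathcal O$ and $C\ge1$, the over-optimization gap of $\hat r$ is
$$\mathrm{Gap}(\hat r)=\sup_{\hat\pi\in\mathcal O(\hat r)}\ \sup_{\pi:\,\mathcal C(\pi)\le C}\Big\{\big[V_{\hat r}(\hat\pi)-V_{\hat r}(\pi)\big]-\big[V_{r^*}(\hat\pi)-V_{r^*}(\pi)\big]\Big\}.$$

The gap is unchanged by adding a function of the prompt to $\hat r$. It charges both for overrating an optimized policy and for underrating a covered one. For all such $\hat\pi$ and $\pi$,
$$V_{r^*}(\pi)-V_{r^*}(\hat\pi)\le V_{\hat r}(\pi)-V_{\hat r}(\hat\pi)+\mathrm{Gap}(\hat r).\tag{1}$$
Thus true regret is at most the optimization error on $\hat r$ plus the gap. The same holds when any policy cost, such as a KL penalty, is subtracted from both objectives.

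## 3 Robust RLHF with a Rounded Variance Ensemble (RVE)

**A pessimistic reward from an ensemble:** Fix $\delta\in(0,1)$ and set
$$\iota=\log(|\mathcal R|/\delta),\qquad \bar\rho=104\,C\iota/N,\qquad \widehat{\mathcal R}=\Big\{r\in\mathcal R:\mathcal L_{\mathcal D}(r)\le\min_{\mathcal R}\mathcal L_{\mathcal D}+2\iota\Big\}.$$
Let $\varphi$ be the rate for $\mathcal O$ in Table 1. We assume $\varphi(\bar\rho)<1$, since $\hat r=0$ always has gap at most $1$. Let $\eta\le1$ be the least integer power of two that is at least $\varphi(\bar\rho)$, and let $\lambda=\bar\rho/\eta$.

For a distribution $p$ on $\widehat{\mathcal R}$ and $z=(x,a)$, let $m_p(z)$ and $v_p(z)$ be the mean and variance of $r^\circ(z)$ under $r\sim p$. Define
$$
\begin{aligned}
w_p(z)&=\text{the least integer power of two that is at least }\max\{\eta,\ v_p(z)/\lambda\},\\
s_p(z)&=\max\Big\{-1,\ w_p(z)\big(\lfloor m_p(z)/w_p(z)\rfloor-1\big)\Big\}.
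\end{aligned}\tag{2}
$$
The ensemble variance determines both the penalty and the precision of the score. Uncertain responses are scored on a coarser grid, which is what yields the exponent $2/5$.

**Adversarial training of the weights:** Define the overestimation of $s$ relative to a candidate $r$ by
$$G(s,r)=\sup_{\hat\pi\in\mathcal O(s)}\mathbb E_{\hat\pi}\big[(s-r^\circ)_+\big].$$
This quantity involves no new labels. RVE raises the weight of the candidates under which the current model is being hacked.

> **Algorithm 1: RVE**
>
> 1. Give each $r\in\widehat{\mathcal R}$ weight $1$, and set $T=\lceil\log|\mathcal R|/\eta\rceil$.
> 2. For $t=1,\dots,T$, let $p_t$ be the normalized weights, and multiply the weight of each $r$ by $1+G(s_{p_t},r)/2$.
> 3. Return $\hat r=s_{p_t}$ for a uniformly random $t\in[T]$.

The output is a fixed function of the prompt and response.

**Theoretical guarantees:** All proofs are in the appendix.

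**Theorem 3.1.** Let $\mathcal O$ be any family in Table 1. With probability at least $1-\delta$ over $\mathcal D$, the output of RVE has the following properties, where expectations are over the draw in step 3.

1. Every $\pi$ with $\mathcal C(\pi)\le C$ satisfies $V_{\hat r}(\pi)\ge V_{r^*}(\pi)-V_{r^*}(\pi_{\rm ref})-7\eta$.
2. The overestimation satisfies $\mathbb E\,G(\hat r,r^*)\le16\eta$.

Consequently,
$$\mathbb E\,[\mathrm{Gap}(\hat r)_+]\le46\,\varphi\!\left(\frac{104\,C\log(|\mathcal R|/\delta)}{N}\right).$$

**Remark 3.2.** Taking $k=1$ in (1) gives a guarantee for the unregularized policy optimization step of Xu et al. (2025), with RVE in place of PET. Any algorithm that RVE is trained against competes with every covered policy at rate $\sqrt{\bar\rho}$, up to its own optimization error. Taking $\mathcal O_\infty$ gives one reward model for all score-based optimizers. They may be chosen after training, separately for each prompt.

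If scores may be noisy, the expectation can be removed. In this variant, each sampled response is scored once with independent noise. Optimizers reweight the joint law of the response and its reported score, and $V_{\hat r}$ is the expected reported score.

**Proposition 3.3.** For each of $\mathcal O^{\rm RS}_n$, $\mathcal O^{\rm KL}_\kappa$ and $\mathcal O_\infty$, there is a learner with noisy scores whose gap is at most $68\,\varphi(\bar\rho)$ with probability at least $1-\delta$.

## 4 Lower Bounds

### 4.1 The Scaling Laws Cannot Be Improved

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $C\ge1$, $d\ge\max\{20,2\log N\}$ and $\rho=Cd/N\le1$. For each of $\mathcal O^{\rm RS}_n$, $\mathcal O^{\rm KL}_\kappa$ and $\mathcal O_\infty$, there is an instance with $\log|\mathcal R|\le d$ on which every learner satisfies
$$\max_{r^*\in\mathcal R}\ \Pr\big[\mathrm{Gap}(\hat r)\ge c\,\varphi(\rho)\big]\ge0.4 .$$
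For every $k\ge1$, the same holds for some family of spread at most $k$.

The learner may be randomized and may output any real-valued function. With constant $\delta$ and Markov's inequality, Theorem 3.1 matches this bound. Taking $k\ge1/\rho$ shows that some restriction on the optimizers is necessary: against the set of all policies, the minimax gap is constant.

**Remark 4.2.** For the three score-based families, the hard optimizers are ordinary best-of-$m$ policies. When $\varphi(\rho)^2/\rho$ exceeds a large constant times $\log N$, the theorem also holds with on-policy data, meaning $\pi_{\rm ref}=\pi_0$ and $\mu_{\mathcal D}=\mu\otimes\pi_0\otimes\pi_0$.

### 4.2 Fine-Tuning within the Reward Class Is Not Enough

**Proposition 4.3.** Let $6\le n\le N$. There is an on-policy instance with one prompt and $|\mathcal R|=2$ on which every learner with output in $\mathrm{conv}(\mathcal R)$ has, for some $r^*$ and with probability at least $0.4$,
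$$\mathrm{Gap}(\hat r)\ge\tfrac1{28}\sqrt{n/N}\quad\text{for }\mathcal O^{\rm RS}_n .$$
On the instance with $n=N$, the same holds with the bound $\frac1{28}\min\{1,\kappa/\log N\}$ for $\mathcal O^{\rm KL}_\kappa$, and with $\frac1{28}$ for $\mathcal O_\infty$.

The PET objective is a minimization over $\mathcal R$, so the proposition applies to it.

## 5 Related Work

### 5.1 Pessimism in the policy optimization step

Square-root regret under single-policy coverage is known for pessimistic policy selection (Xie et al., 2021; Zhan et al., 2024; Liu et al., 2024) and for $\chi^2$-regularized sampling (Huang et al., 2025). These methods prescribe the optimizer and produce one policy. Our case $k=1$ recovers the square-root rate for an arbitrary optimizer. The other cases measure the cost of making one reward model valid for many optimizers. Huang et al. (2025) also find a cube-root rate, but it describes the regret of tuned best-of-$n$ on a given proxy, and their own algorithm improves on it.

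### 5.2 Pessimism in the reward model

Pointwise lower confidence bounds (Jin et al., 2021) protect against every optimizer, but they require small pointwise uncertainty. Yu et al. (2026) analyze pessimistic scores for best-of-$n$ in simplified linear and two-layer models. The mean-minus-variance rule is due to Coste et al. (2024), and Hahami et al. (2026) derive it for Gaussian reward uncertainty. Training the reward against the optimizer is the idea of PET, and our update is standard multiplicative weights (Freund and Schapire, 1999). Two further ideas are related. Goldwasser et al. (2020) use disagreement among plausible classifiers to abstain on arbitrary test inputs, and Blum and Hardt (2015) round scores to limit adaptive overfitting.

### 5.3 Scaling laws and limits of reward models

Gao et al. (2023) measure over-optimization as a function of KL divergence. Aouad et al. (2026) derive a law for the gain from optimizing a learned proxy, in which the useful KL budget is logarithmic in the number of comparisons. Our laws are minimax over all reward learners and concern the gap. Skalse et al. (2022) show that exact unhackability over all policies is possible only in trivial cases.

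The spread is a Shtarkov sum, known in RL as coverability (Xie et al., 2023). Dandapanthula et al. (2026) use such an envelope to choose where to collect new labels, whereas we collect none. Our lower bound uses the soft-covering idea of Wyner (1975). To our knowledge, the minimax rates in Table 1 and the plateau at $\rho^{1/3}$ are new.

## 6 Conclusions and Limitations

A learned reward model can remain trustworthy under unlimited score-based optimization. Its optimal gap grows with the optimization budget and then levels off at $(C\log|\mathcal R|/N)^{1/3}$.

The results are statistical. RVE keeps a weight for every plausible reward and uses exact expectations. We assume a bounded, finite, realizable class and a target coverage level $C$. Neural policy optimization need not be score-based, so it is covered only by the first row of Table 1. Our coverage coefficient uses squared errors, a stronger requirement than the signed mean used by Xu et al. (2025). Remark A.5 shows that the signed mean does not suffice. Finally, the lower bounds concern the gap, and the regret of a particular optimizer can be smaller.

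## A Detailed Theoretical Analysis

### A.1 Proof for Theorem 3.1

The first lemma is the standard likelihood argument.

**Lemma A.1.** With probability at least $1-\delta$, we have $r^*\in\widehat{\mathcal R}$ and $\|r-r^*\|^2\le104\iota/N$ for all $r\in\widehat{\mathcal R}$.

*Proof.* Let $P_r$ be the conditional law of the label $y$ under $r$, and let $\mathsf H^2(r)=1-\mathbb E_{\mu_{\mathcal D}}\sum_y\sqrt{P_r(y)P_{r^*}(y)}$. Independence gives
$$\mathbb E\,e^{-(\mathcal L_{\mathcal D}(r)-\mathcal L_{\mathcal D}(r^*))/2}\le e^{-N\mathsf H^2(r)}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ all $r$ satisfy
$$N\mathsf H^2(r)\le\tfrac12\big(\mathcal L_{\mathcal D}(r)-\mathcal L_{\mathcal D}(r^*)\big)+\iota .$$
Hence $r^*\in\widehat{\mathcal R}$, and $\mathsf H^2\le2\iota/N$ on $\widehat{\mathcal R}$. The mean squared total variation between the label laws is at most $2\mathsf H^2$, and $\sigma'\ge0.1966$ on $[-1,1]$. Therefore $\|r-r^*\|^2\le52\,\mathsf H^2(r)$. ∎

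We work on this event from now on. The scores (2) lie in $\eta\mathbb Z\cap[-1,1)$, so they take at most $2/\eta$ values. For a grid point $t>-1$, let $\omega(t)$ be the largest of $1,\frac12,\frac14,\dots$ of which $t$ is an integer multiple. Each value $\omega$ is taken by at most $1/\omega$ grid points.

**Lemma A.2.** The following hold for every $p$.

(a) If $\mathcal C(\pi)\le C$, then $\mathbb E_\pi[r^{*\circ}-s_p]\le7\eta$.

(b) If $t=s_p(z)>-1$ and $b\ge0$, then
$$\mathbb E_{r\sim p}\big(t-r^\circ(z)-b\big)_+\le\frac\lambda4\cdot\frac{\omega(t)}{\omega(t)+b}.$$
If $t=-1$, the left side is zero.

*Proof.* (a) We have $s_p\ge m_p-2w_p$ and $w_p\le\eta+2v_p/\lambda$. By Lemma A.1,
$$\mathbb E_\pi\big[(m_p-r^{*\circ})^2+v_p\big]=\mathbb E_{r\sim p}\mathbb E_\pi\big[(r^\circ-r^{*\circ})^2\big]\le\bar\rho .$$
Thus $\mathbb E_\pi[r^{*\circ}-s_p]\le\sqrt{\bar\rho}+2\eta+4\bar\rho/\lambda\le7\eta$, because $\sqrt{\bar\rho}\le\varphi(\bar\rho)\le\eta$.

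(b) The case $t=-1$ follows from $r^\circ\ge-1$. Otherwise $t\le m_p-w_p$ and $t$ is a multiple of $w_p$. This forces $w_p<2$, and so $w_p\le\omega(t)$. Apply $(y-u)_+\le y^2/(4u)$ with $y=m_p-r^\circ$ and $u=w_p+b$. The left side is at most
$$\frac{v_p}{4(w_p+b)}\le\frac\lambda4\cdot\frac{w_p}{w_p+b},$$
and the last fraction is nondecreasing in $w_p$. ∎

**Lemma A.3.** For each family and every $p$, we have $\mathbb E_{r\sim p}G(s_p,r)\le9\eta$.

*Proof.* **Spread $k$.** Bound each $\hat\pi(a|x)$ by its supremum over $\mathcal O(s_p)$, which does not depend on $r$. Lemma A.2(b) with $b=0$ gives $\mathbb E_pG\le k\lambda/4\le\eta/4$, since $\eta^2\ge k\bar\rho$.

**A common bound for the other families.** Fix $x$, and let $t_1<\dots<t_\ell$ be the scores with positive probability under $\pi_0(\cdot|x)$. Put
$$q_j=\pi_0(s_p\ge t_j\mid x),\qquad q_{\ell+1}=0,\qquad \alpha_j=\frac{q_j-q_{j+1}}{q_j},\qquad H_j=\sum_{i\le j}\alpha_i .$$
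Normalization gives $g(x,t_j)\le1/(q_j-q_{j+1})$ for every score-based policy. For a monotone policy it gives $g(x,t_j)\le1/q_j$. Hence $g(x,t_j)\le c_j$, where
$$c_j=\frac1{q_j-q_{j+1}}\ \text{ for }\mathcal O_\infty,\qquad c_j=\min\{n,1/q_j\}\ \text{ for }\mathcal O_n^{\rm RS},\qquad c_j=1/q_j\ \text{ for }\mathcal O_\kappa^{\rm KL}.$$

For $i<\ell$ we have $\alpha_i\le\log(q_i/q_{i+1})$, so $H_j\le1+\log(1/q_j)$. Also
$$\sum_j(q_j-q_{j+1})\,q_j^{-1/2}\le\int_0^1u^{-1/2}du=2 .$$
View $H$ and $q$ as functions of $(x,a)$ through the score. At each prompt, apply $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ with $f=\frac12\log(1/q)$. Every $\hat\pi\in\mathcal O_\kappa^{\rm KL}(s_p)$ then satisfies
$$\mathbb E_{\hat\pi}H\le1+2\kappa+2\log2\le5\kappa .$$

Set $\theta=(\lambda/\kappa)^{2/3}$ for the KL family and $\theta=0$ for the other two. Since $y_+\le\theta H+(y-\theta H)_+$,
$$G(s_p,r)\le\Phi(p,r):=5\theta\kappa+\mathbb E_x\sum_jc_j\,\mathbb E_{a\sim\pi_0(\cdot|x)}\Big[\mathbf 1\{s_p=t_j\}\,(t_j-r^\circ-\theta H_j)_+\Big].\tag{3}$$
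Both budgeted families are contained in $\mathcal O_\infty$. When $\varphi(\bar\rho)=\bar\rho^{1/3}$, we use the function $\Phi$ of $\mathcal O_\infty$ for them. Three cases remain.

**No budget, with $\eta^3\ge\bar\rho$.** Lemma A.2(b) and $\ell\le2/\eta$ give $\mathbb E_p\Phi\le\lambda/(2\eta)\le\eta/2$.

**Sampling budget, with $\eta^2\ge(1+\log n)\bar\rho$.** Here
$$\sum_jc_j(q_j-q_{j+1})\le\int_0^1\min\{n,1/u\}\,du=1+\log n ,$$
so $\mathbb E_p\Phi\le(1+\log n)\lambda/4\le\eta/4$.

**KL budget, with $\eta^5\ge\kappa\bar\rho^2$.** Lemma A.2(b) with $b=\theta H_j$ gives
$$\mathbb E_p\Phi\le5\theta\kappa+\frac\lambda4\,\mathbb E_x\sum_{j:\,t_j>-1}\alpha_j\min\Big\{1,\frac{\omega(t_j)}{\theta H_j}\Big\}.$$
Consider the indices with $\omega(t_j)=\omega$. There are at most $1/\omega$ of them, and their intervals $(H_{j-1},H_j]$ are disjoint with lengths $\alpha_j\le1$. The function $u\mapsto\min\{1,\omega/(\theta u)\}$ is nonincreasing. These indices therefore contribute at most
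$$\int_0^{1/\omega}\min\Big\{1,\frac\omega{\theta u}\Big\}du\le\min\Big\{\frac1\omega,\ 4\omega^{1/2}\theta^{-3/4}\Big\},$$
where the second bound uses $\min\{1,y\}\le y^{3/4}$. Sum the first bound over dyadic $\omega\ge\sqrt\theta$ and the second over dyadic $\omega<\sqrt\theta$. The total is at most $(2+14)/\sqrt\theta$. Hence
$$\mathbb E_p\Phi\le5\theta\kappa+4\lambda/\sqrt\theta=9\kappa^{1/3}\lambda^{2/3}\le9\eta .\qquad∎$$

**Completing the proof.** Part 1 is Lemma A.2(a). For part 2, let $G_t=G(s_{p_t},r^*)\in[0,2]$. By Lemma A.3, the total weight grows by a factor of at most $e^{9\eta/2}$ per round. Since $1+y\ge2^y$ on $[0,1]$, the final weight of $r^*$ is at least $2^{\sum_tG_t/2}$. Therefore
$$\frac{\log2}2\sum_tG_t\le\log|\mathcal R|+\frac{9\eta T}2\le\frac{11\eta T}2 ,$$
and $\frac1T\sum_tG_t\le16\eta$.

The expression in Definition 2.2 equals $\mathbb E_{\hat\pi}[\hat r-r^{*\circ}]+\mathbb E_\pi[r^{*\circ}-\hat r]$. Thus $\mathbb E[\mathrm{Gap}_+]\le23\eta\le46\varphi(\bar\rho)$. ∎

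### A.2 Proof for Proposition 3.3

To score $z$, draw $U,U'$ independently and uniformly from $[1,2]$. Let $w$ be the least power of two that is at least $U\max\{\eta,v_p/\lambda\}$, and report
$$S_p=\max\{-1,\ w\lfloor m_p/w-U'\rfloor\}.$$
We have $S_p\ge m_p-3w$ and $w\le4\eta+4v_p/\lambda$, so Lemma A.2(a) holds with $25\eta$. Lemma A.2(b) holds for each value of $(U,U')$. Consequently (3) and the bound $\mathbb E_{r\sim p}\Phi(p,r)\le9\eta$ hold, with probabilities taken over $(a,U,U')$.

If $p_i\to p$, then $S_{p_i}(z)\to S_p(z)$ almost surely, so the law of the score is continuous in $p$. Index the terms of (3) by all grid points, with value zero at points of probability zero. Each term is nonnegative, and it is continuous on the open set where its grid point has positive probability. Hence $\Phi(\cdot,r)$ is lower semicontinuous.

Fan's (1972) inequality states the following. If $f(p,p')$ is lower semicontinuous in $p$ and concave in $p'$ on a compact convex set, then some $p$ satisfies $\sup_{p'}f(p,p')\le\sup_{p'}f(p',p')$. Apply it to $f(p,p')=\mathbb E_{r\sim p'}\Phi(p,r)$. We obtain a $p$, determined by the data, with $\Phi(p,r)\le9\eta$ for every $r\in\widehat{\mathcal R}$. On the event of Lemma A.1, the gap of $S_p$ is at most $34\eta\le68\varphi(\bar\rho)$. ∎

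### A.3 Proof for Theorem 4.1

We lower the reward of one of $K$ responses and arrange that the data do not reveal which one. An optimizer can concentrate on that response. A covered policy spreads over all $K$, so the learner cannot afford to distrust them all.

**Step 1: Hiding an index.** The prompts are $x_0$, of mass $1/2$, and $x_1,\dots,x_F$, each of mass $1/(2F)$. Set $\pi_{\rm ref}=\pi_0$, $B=\lceil24d\rceil$ and $\tau=\frac14\sqrt{d/N}$.

At $x_0$, the base policy gives mass $1/2$ to $b_0$ and mass $1/(2B)$ to each of $b_1,\dots,b_B$. A sign vector $\xi\in\{\pm1\}^B$ specifies
$$r(x_0,b_0)=\tfrac12,\qquad r(x_0,b_i)=\tfrac12+\tau\xi_i .$$
Data prompts follow $\mu$. At $x_0$, both responses are drawn independently from $\pi_0$. At other prompts, the pair is $(a_0,a_0)$. The law $P_\xi$ of the dataset thus depends only on $\xi$.

**Lemma A.4.** Let $K\le e^{d/2}$ and $M=\lfloor e^d/K\rfloor$. There are vectors $\xi^{J,i}$, for $J\in[K]$ and $i\in[M]$, at pairwise Hamming distance at least $B/4$, and a law $Q$, such that
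$$\frac1K\sum_J\mathrm{TV}\Big(\frac1M\sum_iP_{\xi^{J,i}},\,Q\Big)\le0.02 .$$

*Proof.* Draw the vectors independently and uniformly, and let $Q=\mathbb E_\xi P_\xi$. Let $\Lambda_\xi$ be the density of $P_\xi$ with respect to the law with fair-coin labels. Reward differences in the data are at most $2\tau$, so under that law
$$\mathbb E\Lambda_\xi^2\le(1+\tanh^2\tau)^N\le e^{d/16}.$$
By Cauchy–Schwarz and $M\ge e^{d/2}/2$, each total variation has expectation at most $\frac12\sqrt{e^{d/16}/M}<0.009$. The displayed bound thus holds with probability above $1/2$. By Hoeffding's inequality, the distance condition fails with probability at most $e^{2d}e^{-B/8}\le e^{-d}$. ∎

The class $\mathcal R$ has one member for each pair $(J,i)$. That member uses $\xi^{J,i}$ at $x_0$ and a function $r_J$ at the other prompts. Rewards left unspecified are zero. Two facts follow.

*Coverage.* For distinct members, the pairs containing $b_0$ exactly once give
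$$\|r-r'\|^2\ge\tau^2/4=d/(64N).$$
If $\pi$ equals $\pi_0$ at $x_0$, that prompt contributes at most $\frac12\|r-r'\|^2$ to the numerator in Definition 2.1. Hence $\mathcal C(\pi)\le\frac12+\frac C2\le C$ for every choice of $r^*$, provided that
$$\mathbb E_\pi\big[\mathbf 1\{x\ne x_0\}(r_J^\circ-r_{J'}^\circ)^2\big]\le\rho/128\quad\text{for all }J,J'.\tag{4}$$

*Testing.* Draw $r^*$ uniformly from $\mathcal R$. The law of $(J,\hat r)$ is within $0.02$ in total variation of a law under which $J$ is uniform and independent of $\hat r$. It therefore suffices to show that each fixed $\hat r$ has a large gap for at least half of the indices $J$, whatever $i$ is.

All policies below equal $\pi_0$ at $x_0$, so that prompt cancels from the gap.

**Step 2: A bound of order $\sqrt\rho$.** Take $F=1$ and $K=2$. At $x_1$, let $\pi_0$ be uniform on $\{a_1,a_2\}$, and let $r_J=1-h\mathbf 1\{a=a_J\}$ with $h=\sqrt\rho/8$. The policies that choose $a_1$ or $a_2$ deterministically satisfy (4). Comparing them with $\hat\pi=\pi_0$ gives
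$$\mathrm{Gap}(\hat r)\ge\tfrac14\big|(\hat r-r_J)(x_1,a_1)-(\hat r-r_J)(x_1,a_2)\big|.$$
This is at least $h/4$ for one of the two indices. The bound applies to every family containing $\pi_0$.

**Step 3: The main instance.** Choose $L$ and $F$ as follows.

| Family | $L$ | $F$ |
|---|---|---|
| Spread $k$ | $\lfloor\min\{k,1/\rho\}\rfloor$ | $1$ |
| $\mathcal O_n^{\rm RS}$ | $\lfloor\min\{\log_4n,\rho^{-1/3}\}\rfloor$ | $1$ |
| $\mathcal O_\kappa^{\rm KL}$ | $\lfloor\min\{\kappa^{2/5}\rho^{-1/5},\rho^{-1/3}\}\rfloor$ | $\lceil L/\kappa\rceil$ |
| $\mathcal O_\infty$ | $\lfloor\rho^{-1/3}\rfloor$ | $1$ |

In each case $\varphi(\rho)\le2\sqrt{(L+1)\rho}$. By Step 2 we may assume $L\ge256$, and it remains to prove a bound of order $\sqrt{L\rho}$. Let $K=FL$, which satisfies $K\le1/\rho\le N\le e^{d/2}$. Identify $J$ with a pair $(f,j)\in[F]\times[L]$.

At each $x_f$ with $f\ge1$, the base policy is supported on $a_0,\dots,a_L$, with
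$$\pi_0(\{a_j,\dots,a_L\}\mid x_f)=1/n_j,\qquad n_j=K2^{j-1}\quad(j\ge1).$$
Set
$$r_{(f,j)}=r^0-h\,\mathbf 1_{(x_f,a_j)},\qquad h=F\sqrt{L\rho}/36 .$$
For spread $k$, let $r^0=1$. For the other families, let $r^0(x_f,a_j)=j/L$. In those cases $FL^{3/2}\sqrt\rho\le2$, so $h\le1/L$ and every $r_J$ is nondecreasing in the response index. All rewards lie in $[0,1]$.

Let $\nu_j$ be the law of the response with the largest index among $n_j$ draws from $\pi_0$. For $i,j\in[L]$,
$$\nu_j(a_j)\ge\tfrac18,\qquad\sum_{j=1}^L\nu_j(a_i)\le3 .\tag{5}$$
The first bound follows from $(1-\frac1{2n_j})^{n_j}-(1-\frac1{n_j})^{n_j}\ge\frac12-\frac1e$. For the second, $\nu_j(a_i)\le2^{j-i}$ when $j\le i$, and $\nu_j(a_i)\le\exp(-2^{j-i-1})$ when $j>i$.

For $J=(f,j)$, let $\nu_J$ play $\nu_j$ at $x_f$ and $\pi_0$ elsewhere. Let $\bar\pi$ be the average of these $K$ policies. By (5), $\bar\pi(a_i|x_f)\le4/K$ for $i\ge1$. Each centered indicator $\mathbf 1^\circ_{(x_f,a_i)}$ thus has second moment at most $5/(2FK)$ under $\bar\pi$. The left side of (4) is at most
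$$10h^2/(FK)=10\rho/1296\le\rho/128 ,$$
so $\bar\pi$ is covered.

**Step 4: The optimizers.** We claim that, for every $J'$,
$$\mathrm{Gap}(\hat r)\ge V_{\hat r-r^*}(\nu_{J'})-V_{\hat r-r^*}(\bar\pi).\tag{6}$$
For spread $k$, take the family to be the $L$ policies $\nu_{J'}$.

For the other families and $J'=(f,j)$, let $\hat\pi$ use best-of-$n_j$ on $\hat r$ at $x_f$, and $\pi_0$ elsewhere. Since $n_j\le F4^L$, this policy respects the sampling budget. For the KL family, its divergence is at most
$$\frac{\log F+L\log4}{2F}\le0.19+0.7\kappa\le\kappa .$$
Couple $\hat\pi$ and $\nu_{J'}$ through the same $n_j$ draws. The former maximizes $\hat r$ among them, and the latter maximizes $r^*$. Thus $V_{\hat r}(\hat\pi)\ge V_{\hat r}(\nu_{J'})$ and $V_{r^*}(\hat\pi)\le V_{r^*}(\nu_{J'})$, which proves (6). This comparison applies Proposition 2.1 of Xu et al. (2025) in both directions.

**Step 5: Counting indices.** Put $\gamma=h/(16F)$ and
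$$e_{J'}=V_{\hat r-r^0}(\nu_{J'})-V_{\hat r-r^0}(\bar\pi).$$
These numbers depend only on $\hat r$ and average to zero. Suppose that the true index is $J$. By (5), the lowered response costs $\nu_J$ at least $\gamma$. It costs $\bar\pi$ at most $2h/(FK)\le\gamma/8$. Hence (6) gives
$$\mathrm{Gap}(\hat r)\ge\max\Big\{\max_{J'}e_{J'},\ e_J+\gamma\Big\}-\gamma/8 .$$

If some $e_{J'}\ge\gamma/4$, the gap is at least $\gamma/8$ for every $J$. Otherwise the numbers $\gamma/4-e_J$ are positive with mean $\gamma/4$. By Markov's inequality, at least three quarters of the indices have $e_J>-3\gamma/4$, and for these the gap is again at least $\gamma/8$. Since $\gamma/8=\sqrt{L\rho}/4608$, the testing fact completes the proof. ∎

**On-policy data (Remark 4.2).** The stated condition ensures $L\ge256$ and $2^L\ge100N$. Replace $n_j$ by $100N\,2^{j-1}$, and draw both responses from $\pi_0$ at every prompt. The bounds $K\le n_j\le4^L$ still hold, and the denominators in Definition 2.1 only increase. The law of the dataset changes by at most $0.01$ in total variation. The same proof applies.

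### A.4 Proof for Proposition 4.3

Take three responses $a_0,a_1,a_2$ with $\pi_0=(1-3/n,\ 2/n,\ 1/n)$. For $i=1,2$, let
$$r_i=(0,\tfrac12,1)-h\mathbf 1_{a_i},\qquad h=\tfrac14\sqrt{n/N}.$$
The KL divergence between labels with logits $u$ and $u'$ is at most $(u-u')^2/8$, and $\|r_1-r_2\|^2\le6h^2/n$. The two dataset laws thus have KL divergence at most $3/64$, and total variation below $0.16$.

Every $\hat r=\alpha r_1+(1-\alpha)r_2$ with $\alpha\in[0,1]$ is strictly increasing. Hence $\mathcal O_n^{\rm RS}(\hat r)$ contains $\nu_1=(0,\frac23,\frac13)$ and $\nu_2=(0,0,1)$. We compare them with $\pi_0$, whose coverage coefficient is $1/2$.

- If $r^*=r_2$, the policy $\nu_2$ gives a gap of at least $\alpha h$.
- If $r^*=r_1$, the policy $\nu_1$ gives a gap of at least $(1-\alpha)h(\frac13-\frac1n)\ge(1-\alpha)h/6$.

For each $\alpha$, one of these is at least $h/7$. So for some $r^*$, the gap is at least $h/7$ with probability at least $(1-0.16)/2>0.4$.

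Taking $n=N$ proves the claim for $\mathcal O_\infty$. For the KL family, mix $\nu_i$ into $\pi_0$ with weight $\min\{1,\kappa/\log N\}$. The mixture is monotone and meets the budget by convexity. The lower bound is multiplied by this weight. ∎

**Remark A.5.** The instance with $n=N$ also shows why Definition 2.1 uses squares. The policy $\pi=(0,\frac12,\frac12)$ satisfies $|\mathbb E_\pi[r_1^\circ-r_2^\circ]|=h/n\le\|r_1-r_2\|$, so it is covered in the signed-mean sense.

Now let $\hat r$ be arbitrary, and put $y=(\hat r-r^*)(a_1)-(\hat r-r^*)(a_2)$. Condition $\pi_0$ on its top $3/n$ or top $1/n$ fraction under $\hat r$, splitting ties proportionally. These score-based policies have at least the $\hat r$-value and at most the $r^*$-value of $\nu_1$ and $\nu_2$, respectively. Their gap against $\pi$ is therefore at least $\max\{y/6,-y/2\}$. The two possible values of $y$ differ by $2h=1/2$, so one of them gives a gap of at least $1/24$. Under signed-mean coverage, no learner has a vanishing worst-case gap for $\mathcal O_\infty$.
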